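\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\oprocend}{\hfill$\bullet$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\wbar}{\bar\omega}
\newcommand{\lbar}{\bar l}

\begin{document}

\title{A square-root law for price coordination in large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many local optimizations are needed to coordinate $N$ agents coupled by $m$ convex inequality constraints. The agents have compact convex local problems with bounded data, and a coordinator accesses them through price queries. At high accuracy, cutting-plane methods use about $Nm$ queries. We give a randomized strategy that uses $\tilde O(N\sqrt m+m^{22})$. Provided the Slater margin $\gamma$ is nonzero, it either proves infeasibility or returns a Slater vector, a bound on the optimal multipliers, and a feasible $\eps$-optimal decision. The hidden factors are polylogarithmic in $N$, $m$, $1/|\gamma|$, $1/\eps$ and the inverse failure probability. A lower bound shows that this is optimal up to logarithmic factors when $N$ is polynomial in $m$ and at least $m^{22}$. The same bounds hold for minimizing a sum of $N$ Lipschitz convex functions of $m$ variables. The saving disappears under agreement on both sides of the saddle-point problem: if the agents also share a primal vector of dimension proportional to $m$, then $\Omega(Nm)$ subgradient queries to the local Lagrangians are necessary. All bounds count queries, not time steps or arithmetic.
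\end{abstract}

\section{Introduction}

Agents that share resources can be coordinated through Lagrange multipliers, with each agent responding to prices by solving a problem of its own. Mateos-N\'u\~nez and Cort\'es~\cite{MC} place this mechanism in the framework of saddle-point problems with agreement on some primal and some dual variables. Their guarantees for constrained optimization presuppose feasibility and a bound on the optimal multipliers. They propose a way to compute such a bound when no primal variable is shared, and leave the general case, guarantees on the cost, and faster convergence for future work. Their procedure starts with each agent minimizing its own constraint function. This gives a Slater vector for one constraint, but with several constraints the trade-offs among them must be negotiated. We ask how many local optimizations the whole task requires, from deciding feasibility to solving the problem, and whether a shared primal variable changes the answer.

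\subsubsection*{Literature review}
Distributed methods for coupled constraints include primal-dual and dual decomposition schemes~\cite{MC,CNS,FMGP,NN}. Optimal rates are known for nonsmooth consensus optimization over time-varying networks~\cite{KBGF}, and recent work treats affine coupling~\cite{YNRG} and smooth saddle-point problems~\cite{LRS}. For nonsmooth problems without strong convexity, the complexity bounds in this literature are polynomial in the inverse accuracy. The same is true of the dimension-free theory of finite sums~\cite{WS}.

Logarithmic dependence on the accuracy comes from cutting planes, which also recover primal solutions~\cite{NOR} and have distributed versions~\cite{BNA}. A single convex function of $m$ variables requires $\Theta(m\log(1/\eps))$ subgradients for small $\eps$~\cite{NY}. A subgradient of the dual function takes one query per agent, giving $\tilde O(Nm)$ queries. The work~\cite{DJLPY} improves this count when each summand depends on few variables. For linear programs whose constraints are held explicitly by the agents, \cite{GLPSWY} obtains communication of order $m^{3/2}$ per agent from interior-point methods. Clarkson's method~\cite{Cl} reduces a problem with many constraints to small subproblems and $O(m)$ scans of all the constraints. Parallel methods~\cite{BJLLS} save rounds, but do not reduce the number of queries below the cutting-plane count at high accuracy. We know of no earlier method for general convex agents that, at high accuracy, uses polynomially fewer than $m$ queries per agent.

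Our algorithm borrows several ideas. Sampling agents and collecting the exceptional ones comes from~\cite{Cl}, and subtracting affine approximations before sampling comes from variance reduction~\cite{JZ}. Averaging points that rarely violate each constraint is familiar from multiplicative weights; see, e.g.,~\cite{As}. The control of Steiner points by mean width is from convex body chasing~\cite{BKLLS}, and our rescaling is related to the minimal mean width position~\cite{GM}. Our first lower bound combines a chain of hidden vectors~\cite{Ne}, a version of the wall of~\cite{BJLLS}, and the scattering of a chain among many functions~\cite{CJJS}. The second uses the Wishart argument of~\cite{BHSW}.

\subsubsection*{Statement of contributions}
Our main result, Theorem~\ref{th:main}, minimizes a sum of $N$ Lipschitz convex functions over a well-rounded convex body in $\real^m$ with $\tilde O(N\sqrt m+m^{22})$ randomized subgradient queries. It also returns a certificate of accuracy. In a sufficiently large network, a typical agent thus answers far fewer queries than it could take to minimize its function alone. Corollary~\ref{cor:coupled} applies this to coupled constraints with bounded data and a nonzero Slater margin. Neither feasibility nor a bound on the multipliers needs to be known beforehand.

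Theorem~\ref{th:lower} shows that $\Omega(N\sqrt{m/\ln(Nm)})$ price queries are necessary even to decide feasibility, if $N\ge\sqrt m$ and $m$ exceeds a constant multiple of $\ln(Nm)$. The exponent $1/2$ is therefore exact for polynomially large $N\ge m^{22}$. We have not optimized this threshold, and claim no improvement for small networks. Finally, Theorem~\ref{th:twosided} shows that a shared primal vector of dimension proportional to $m$ raises the complexity to $\Omega(Nm)$, even for affine constraints. This separates general saddle-point problems under agreement from those arising in dual decomposition.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and recalls two classical facts.

\subsection{Notational conventions}
The norm $\|\cdot\|$ is Euclidean and $a^+=\max\{a,0\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\tilde O$ also hides polylogarithmic factors. Given an accuracy $\eps\in(0,1/4]$ and a failure probability $\nu\in(0,1/4]$, we write
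\[
\Lambda=\ln\frac{Nm}{\eps\nu},\qquad \kappa=m\Lambda .
\]
Note that $1\le\ln\kappa\le2\Lambda$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made at most $e^{-C\Lambda}$, for any prescribed absolute $C$, by adjusting constants. This property survives union bounds over $N\kappa^{O(1)}$ events.

\subsection{Centers of gravity}
Gr\"unbaum's inequality states that a closed half-space containing the mean of a log-concave probability density has probability at least $1/e$~\cite{LV}.

We use the center-of-gravity method~\cite{NY} in the following form. Let $Y$ be a compact convex set of dimension $n$, and let $M:Y\to[0,B]$ be convex, with $B\ge2$. Then $O(n\ln B)$ evaluations of $M$ and a subgradient minimize $M$ to within $1$. If $\min M\le4$, then $O(n\ln(B/\rho))$ evaluations find a point of $\{M\le5\}$ that maximizes a given linear function on this set, up to a fraction $\rho$ of its range there. To see the latter, cut with $M$ at infeasible centroids and with the objective at feasible ones. The set $\{M\le5\}$ has relative volume at least $B^{-n}$. After that many steps, some point of its $\rho$-contraction about the maximizer has been removed, necessarily by an objective cut.

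\section{Price coordination under agreement on the multipliers}

We first describe the problem, then its dual formulation, and then the algorithm.

\subsection{Optimization problems with coupled constraints}
Agent $i\in\{1,\dots,N\}$ has a nonempty compact convex set $\mathcal W_i$ and continuous functions $f^i:\mathcal W_i\to\real$ and $g^i:\mathcal W_i\to\real^m$. The function $f^i$ and the components of $g^i$ are convex, with $|f^i|\le1$ and $\|g^i\|\le1$. The problem is
\begin{equation}\label{eq:problem}
\min_{w^i\in\mathcal W_i}\ \sum_i f^i(w^i)\quad\text{s.t.}\quad\sum_i g^i(w^i)\le0 .
\end{equation}
In a \emph{price query}, a coordinator sends $(\theta,z)\in\real_{\ge0}\times\real^m_{\ge0}$ to one agent. The agent selects a minimizer $w$ of $\theta f^i+z^\top g^i$ by a fixed rule, stores it, and reports $(f^i(w),g^i(w))$. The \emph{Slater margin} is
\begin{equation}\label{eq:margin}
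\gamma=\max_{w}\min_{l}\Big(-\sum_i g^i_l(w^i)\Big)
=\min_{z\ge0,\ \|z\|_1=1}\ \sum_i\max_{w^i\in\mathcal W_i}\big(-z^\top g^i(w^i)\big),
\end{equation}
where the equality is the minimax theorem. Slater vectors exist if $\gamma>0$, and~\eqref{eq:problem} is infeasible if $\gamma<0$.

\subsection{Sums of convex functions and certificates}\label{sec:sums}
Both~\eqref{eq:margin} and the dual of~\eqref{eq:problem} have the form
\begin{equation}\label{eq:sum}
\min_{z\in Z}F(z),\qquad F=\sum_{i=1}^N\psi_i .
\end{equation}
Here $Z$ is a known compact convex subset of the unit ball of $\real^m$ that contains a ball of radius $1/(2m)$, and each $\psi_i$ is convex. A query $(i,z)$ with $z\in Z$ returns an affine minorant of $\psi_i$ on $Z$. It is determined by $(i,z)$, is exact at $z$, and has slope of norm at most $1$. A \emph{pass} queries all agents at one point.

A \emph{certificate} consists of a point $y\in Z$ and, for each $i$, a convex combination $\ell_i$ of the answers of agent $i$. Its \emph{gap} is
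\[
\Delta=F(y)-\underline F,\qquad \underline F=\min_Z\sum_i\ell_i .
\]
One pass gives a certificate with $\Delta\le2N$. We seek one with $\Delta\le\eps$.

\subsection{The coordination algorithm}\label{sec:algorithm}
The algorithm runs in epochs, each starting from a certificate with $\Delta>\eps$. Put $\tau=\Delta/44$ and
\[
L=\frac{\sum_i\ell_i-\underline F}{\tau},\qquad \delta_i=\frac{\psi_i-\ell_i}{\tau},\qquad\text{so that}\qquad \frac{F-\underline F}{\tau}=L+\sum_i\delta_i .
\]
These functions are convex and nonnegative on $Z$, and their values and Lipschitz constants are at most $e^{O(\Lambda)}$. The parameters of an epoch are
\begin{gather*}
T=\Theta(\kappa),\quad p=\Theta(\kappa^{-8}),\quad J=\Theta(\kappa),\quad b=\Theta(\kappa^{-10}),\quad \wbar=\Theta(\kappa),\quad \eta=\Theta(1/\kappa),\\
t=\Theta(\sqrt{\ln\kappa}),\quad \sigma=1/(32t),\quad \lbar=\lceil2\log_2(3\wbar/\sigma)\rceil,\quad n_0=\Theta(\lbar\Lambda),\quad R=\Theta(t\sqrt m\,\Lambda).
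\end{gather*}
Their constants are fixed in this order, as the proofs specify. In particular, $p\le1/(8T)$ and $t\ge1$.

\emph{Surrogate.} Draw sets of agents $S_1,\dots,S_J$, including each agent in each set independently with probability $p$. Define $Q_j=p^{-1}\sum_{i\in S_j}\delta_i$ and the convex envelope of their minimum,
\[
Q(z)=\min\Big\{\sum_j\theta_jQ_j(z_j):\ \theta\ge0,\ \sum_j\theta_j=1,\ z_j\in Z,\ \sum_j\theta_jz_j=z\Big\}.
\]
For a set $H$ of agents, called \emph{exceptional}, let
\[
M_H=L+Q+\sum_{i\in H}\delta_i,\qquad K_H=\{z\in Z:M_H(z)\le5\}.
\]
The set $K_H$ is compact and convex, and shrinks as $H$ grows. To \emph{check} $H$ means to minimize $M_H$ to within $1$. The check succeeds if it finds a value at most $4$. If it fails, then $\min M_H>3$.

\emph{Random prices.} Let $K$ be a convex body, $A$ an invertible matrix, and $\zeta$ a standard Gaussian vector in $\real^m$. Write $h(\zeta)=\max_{z\in K}\ip{\zeta}{Az}$, and let $\xi=\xi(\zeta)$ be the almost surely unique maximizer, so that $A\xi=\nabla h(\zeta)$. Define
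\[
\omega(K,A)=\E h(\zeta),\qquad s(K,A)=\E\xi,\qquad \Gamma(K,A)=\E[A\xi\zeta^\top].
\]
Thus $\omega$ is the Gaussian width of $AK$, and $As$ is its Steiner point. A \emph{draw} is a point of $K$ approximating $\xi(\zeta)$ for a fresh $\zeta$, as in Lemma~\ref{le:draw} below.

\emph{Search.} Set $A=I$ and $H_1=\emptyset$, and check $H_1$. Write $K_r=K_{H_r}$. In round $r=1,\dots,R$, do the following.
\begin{enumerate}
\item Estimate $\Gamma(K_r,A)$ by a matrix $\hat\Gamma$ whose quadratic form has error at most $1$ on unit vectors. If $e^\top\hat\Gamma e<2$ for some unit $e$, perform the \emph{stretch} $A\leftarrow(I+\eta ee^\top)A$ and repeat. Call the final matrix $A_r$.
\item By averaging draws, find $x_r\in K_r$ with $\|A_r(x_r-s(K_r,A_r))\|\le\sigma$.
\item For each $l=0,\dots,\lbar$, make $n_0$ passes, each at the average of $2^l$ fresh draws for $(K_r,A_r)$. Form $H_{r+1}$ by adding to $H_r$ all agents with $\delta_i>b/2$ at one of these points.
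\item Check $H_{r+1}$. By averaging draws, find $x_r'\in K_{r+1}$ with $\|A_r(x_r'-s(K_{r+1},A_r))\|\le\sigma$.
\end{enumerate}
If a check fails, the search stops at once and certification starts. Otherwise, put $d_r=1+\|A_r(x_r-x_r')\|$ and define
\begin{equation}\label{eq:weights}
\lambda_1=1,\qquad \lambda_r=\frac{\sigma}{d_r}\sum_{q<r}\lambda_q\quad(r\ge2),\qquad \bar\lambda=\sum_{r=1}^R\lambda_r,\qquad y'=\frac1{\bar\lambda}\sum_{r=1}^R\lambda_rx_r .
\end{equation}
The epoch then ends by making a pass at $y'$ and replacing $y$ with $y'$.

\emph{Certification.} Let $H$ be the set whose check failed. Start with $Z'=Z$ and $G=0$, and repeat the following $T$ times, stopping early if $\vol Z'=0$. Let $x$ be the mean of the density proportional to $e^{-8TG}$ on $Z'$. Denote by $P_i$ the affine minorant of $\delta_i$ given by the query $(i,x)$. Query the agents of $H$ at $x$.
\begin{itemize}
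\item If $L(x)+\sum_{i\in H}\delta_i(x)\ge1$, intersect $Z'$ with $\{L+\sum_{i\in H}P_i<1\}$.
\item Otherwise, select each of the $N$ agents independently with probability $1/T$. Query the selected agents at $x$, and add their functions $P_i^+$ to $G$.
\end{itemize}
The epoch ends by choosing the convex combinations $\ell_i$ of all answers that maximize $\underline F$.

\section{Convergence analysis}

The argument has four parts. Section~\ref{sec:surrogate} shows that the surrogate accounts for all contributions $\delta_i$ up to the level $b$. Section~\ref{sec:search} shows that a completed search halves the gap. Section~\ref{sec:certification} shows that certification raises the lower bound $\underline F$. Section~\ref{sec:count} counts the queries.

The square root arises as follows, ignoring logarithms. In each round before an agent becomes exceptional, it tolerates a displacement of unit length from $x_r$. In the round when it becomes exceptional, the displacement needed to accommodate it is $d_r$. The $d_r$ sum to about $m$, so a typical one is $m/R$. The tolerance accumulated over $R$ rounds absorbs it when $R\ge m/R$.

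\subsection{Accuracy and cost of the surrogate}\label{sec:surrogate}
For $a>0$, write $\Sigma_a(z)=\sum_i\min\{\delta_i(z),a\}$. The next two lemmas are proved in the Appendix.

\begin{lemma}\longthmtitle{The surrogate and the truncated sums}\label{le:surrogate}
W.h.p., the following hold simultaneously for all $z\in Z$:
\begin{enumerate}
\item[(a)] $\Sigma_b(z)\le2Q(z)+1$;
\item[(b)] if $Q(z)\ge2$, then $\Sigma_p(z)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}\longthmtitle{Cost of checks and draws}\label{le:draw}
A check of $H$ takes $O(\kappa^2(|H|+\sum_j|S_j|))$ queries. Suppose that it succeeds and that $\omega(K_H,A)\le\wbar$. For any prescribed absolute $C$, the same order of queries produces $\tilde\xi\in K_H$ such that $\|A(\tilde\xi-\xi(\zeta))\|\le e^{-C\Lambda}$ w.h.p. An estimate in step~1 is accurate w.h.p.\ after $O(\kappa^3)$ draws, and an estimate in step~2 or~4 after $O(\kappa^3\ln\kappa)$ draws.
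\end{lemma}

We work on the events of these lemmas from now on. The width hypothesis is maintained inductively in Lemma~\ref{le:budget}.

\subsection{Progress made by the search}\label{sec:search}
A segment of length $a$ has Gaussian width $a/\sqrt{2\pi}$, so
\begin{equation}\label{eq:diam}
\diam(AK)\le3\,\omega(K,A).
\end{equation}
We choose $t$ so that $3\wbar\sqrt m\,\big(\E[\zeta_1^2;|\zeta_1|>t]\big)^{1/2}\le1/2$.

\begin{lemma}\longthmtitle{Width, spread and displacement}\label{le:width}
Suppose $\omega(K,A)\le\wbar$. Let $e$ be a unit vector, $s=s(K,A)$ and $\Gamma=\Gamma(K,A)$.
\begin{enumerate}
\item[(a)] For a convex body $K'\subseteq K$, we have $\|A(s-s(K',A))\|\le t\,(\omega(K,A)-\omega(K',A))+1/2$.
\item[(b)] If $e^\top\Gamma e\ge1$, then $\E|\ip{e}{A(\xi-s)}|\ge16\sigma$.
\item[(c)] If $e^\top\Gamma e\le3$, then $\omega(K,(I+\eta ee^\top)A)\le\omega(K,A)+4\eta$.
\end{enumerate}
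\end{lemma}
\begin{proof}
Gaussian integration by parts gives $As=\E[h(\zeta)\zeta]$. If $h'$ is the support function of $AK'$, then $0\le h-h'\le3\wbar\|\zeta\|$. Splitting $\E[(h-h')(\zeta)\ip{e}{\zeta}]$ according to whether $|\ip{e}{\zeta}|\le t$, and maximizing over $e$, proves~(a). The same splitting gives
\[
e^\top\Gamma e=\E\big[\ip{e}{A(\xi-s)}\ip{e}{\zeta}\big]\le t\,\E|\ip{e}{A(\xi-s)}|+1/2,
\]
which proves~(b).

For~(c), translate $K$ so that $s=0$. This changes neither the widths nor $\Gamma$, and gives $\|\nabla h\|\le3\wbar$. With $\zeta'=(I+\eta ee^\top)\zeta$, convexity yields
\[
h(\zeta')-h(\zeta)\le\ip{\nabla h(\zeta')}{\zeta'-\zeta}=\frac{\eta}{1+\eta}\ip{e}{\nabla h(\zeta')}\ip{e}{\zeta'}.
\]
The laws of $\zeta'$ and $\zeta$ differ only in the standard deviation along $e$. The corresponding one-dimensional densities satisfy $\int|u||\varphi_{1+\eta}(u)-\varphi_1(u)|\,du=O(\eta)$. Hence $\E[\ip{e}{\nabla h(\zeta')}\ip{e}{\zeta'}]\le3+O(\eta\wbar)$. This is at most $4$ when $\eta$ is a small multiple of $1/\wbar$.
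\end{proof}

\begin{lemma}\longthmtitle{Cumulative displacement}\label{le:budget}
Throughout the search, the width is at most $\wbar$ and the number of stretches is $O(\kappa^2)$. If the search is completed, then $\sum_rd_r\le t\wbar+2R$.
\end{lemma}
\begin{proof}
After a successful check, $\min M_H\le4$ and $\sup_ZM_H\le e^{O(\Lambda)}$. By convexity, $K_H$ contains a contracted copy of $Z$, and hence a ball of radius $\rho=e^{-O(\Lambda)}$.

The initial width is at most $\sqrt m$, and shrinking the body cannot increase it. Suppose the width is at most $\wbar$ up to the $n$th stretch. By Lemma~\ref{le:width}(c), it is at most $\wbar+1$ after that stretch. Since $\det A=(1+\eta)^n$, inequality~\eqref{eq:diam} gives $2\rho(1+\eta)^{n/m}\le3(\wbar+1)$. Therefore $n\eta=O(m(\Lambda+\ln\wbar))$. If $\wbar$ is a large multiple of $\kappa$, then
\[
\sqrt m+4n\eta\le\wbar .
\]
The left side bounds the current width, which closes the induction. It also bounds the sum of all decreases in width caused by shrinking the body. Lemma~\ref{le:width}(a) gives $d_r\le t(\omega(K_r,A_r)-\omega(K_{r+1},A_r))+2$, and the last claim follows by summation.
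\end{proof}

The next result shows that polylogarithmically many passes certify an entire ball of prices for each agent that remains unexceptional.

\begin{lemma}\longthmtitle{Tolerance of unexceptional agents}\label{le:room}
W.h.p., for each round $r$ and each $i\notin H_{r+1}$,
\[
\{z\in\real^m:\|A_r(z-x_r)\|\le\sigma\}\subseteq C_i:=\{z\in Z:\delta_i(z)\le b\}.
\]
\end{lemma}
\begin{proof}
Condition on the history before step~3. Let $\bar\xi_l$ be the average of $2^l$ independent copies of $\xi$. Stretches never decrease $\|Az\|$, so $\|z\|\le\|A_rz\|$. By Lemma~\ref{le:draw}, replacing exact maximizers by draws thus changes each $\delta_i$ by less than $b/2$. If $\Prob(\bar\xi_l\notin C_i)>1/(2\lbar)$ for some $l\le\lbar$, the $n_0$ passes at that level make $i$ exceptional w.h.p. It remains to treat agents with
\begin{equation}\label{eq:quiet}
\Prob(\bar\xi_l\notin C_i)\le1/(2\lbar),\qquad l=0,\dots,\lbar .
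\end{equation}

Let $\{z:\ip{e}{A_rz}\le c\}$, with $\|e\|=1$, be any half-space containing $C_i$. Put $Y_l=c-\ip{e}{A_r\bar\xi_l}$. All $Y_l$ have mean $\mu=c-\ip{e}{A_rs}$, where $s=s(K_r,A_r)$. For real $u$ and $v$,
\[
(u+v)^+\ge u^+\mathbf 1\{v\ge0\}+v^+\mathbf 1\{u\ge0\}.
\]
Apply this to two independent copies of $Y_l$. By~\eqref{eq:quiet}, $\E Y_{l+1}^+\ge(1-1/(2\lbar))\E Y_l^+$, and so
\begin{equation}\label{eq:positive}
\E Y_{\lbar}^+\ge\tfrac12\E Y_0^+ .
\end{equation}
By~\eqref{eq:diam} and the choice of $\lbar$, we have $\E|Y_{\lbar}-\mu|\le3\wbar\,2^{-\lbar/2}\le\sigma$. Since $\Prob(Y_{\lbar}\ge0)\ge1/2$, this implies $\mu\ge-2\sigma$.

Step~1 ensures $e^\top\Gamma e\ge1$, so Lemma~\ref{le:width}(b) gives $\E(Y_0-\mu)^+\ge8\sigma$. Hence $\E Y_0^+\ge6\sigma$. Now~\eqref{eq:positive} yields $\mu^++\sigma\ge3\sigma$, that is, $\mu\ge2\sigma$. The nonempty closed convex set $C_i$ is the intersection of the half-spaces containing it. It therefore contains $\{z:\|A_r(z-s)\|\le2\sigma\}$, and the accuracy of $x_r$ finishes the proof.
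\end{proof}

\begin{proposition}\longthmtitle{A completed search halves the gap}\label{prop:search}
W.h.p., if no check fails, then $F(y')-\underline F\le\Delta/2$.
\end{proposition}
\begin{proof}
Write $\delta_i=\min\{\delta_i,b\}+E_i$, where $E_i=(\delta_i-b)^+$ is convex and vanishes on $C_i$. Since $y'\in K_1$, Lemma~\ref{le:surrogate}(a) gives $L(y')+\Sigma_b(y')\le11$. It suffices to prove $\sum_iE_i(y')\le11$.

If $i\notin H_{R+1}$, then every $x_r$ lies in $C_i$, and $E_i(y')=0$. Suppose instead that $i$ becomes exceptional in round $r\ge2$. Set $u=(\sigma/d_r)(x_r-x_r')$. By~\eqref{eq:weights},
\[
\bar\lambda\,y'=\sum_{q<r}\lambda_q(x_q+u)+\lambda_rx_r'+\sum_{q>r}\lambda_qx_q .
\]
For $q<r$ we have $\|A_qu\|\le\|A_ru\|\le\sigma$, so $x_q+u\in C_i$ by Lemma~\ref{le:room}. Convexity gives
\[
\bar\lambda\,E_i(y')\le\lambda_r\delta_i(x_r')+\sum_{q>r}\lambda_q\delta_i(x_q).
\]
For $r=1$, the same bound holds with $x_1$ in place of $x_1'$. Now sum over the agents. Since $x_r'\in K_{r+1}$ and $x_q\in K_q$, we have $\sum_{i\in H_{r+1}}\delta_i(x_r')\le5$ and $\sum_{i\in H_q}\delta_i(x_q)\le5$. Thus
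\[
\sum_iE_i(y')\le10+e^{O(\Lambda)}/\bar\lambda .
\]
Finally, the Cauchy--Schwarz inequality and Lemma~\ref{le:budget} give
\[
\ln\bar\lambda=\sum_{r=2}^R\ln\Big(1+\frac{\sigma}{d_r}\Big)\ge\frac{\sigma(R-1)^2}{2(t\wbar+2R)} .
\]
When $R$ is a large multiple of $t\sqrt m\,\Lambda$, this exceeds any prescribed multiple of $\Lambda$.
\end{proof}

\subsection{Progress made by certification}\label{sec:certification}
A failed check is a statement about sampled and exceptional agents. Certification turns it into affine minorants for the whole network, using about one query per agent outside $H$.

\begin{proposition}\longthmtitle{Certification raises the lower bound}\label{prop:cert}
If $\min M_H>3$, then w.h.p.\ certification increases $\underline F$ by $\Omega(\Delta/\Lambda)$ and uses $O(N\Lambda+\kappa|H|)$ queries.
\end{proposition}
\begin{proof}
We first show that each step multiplies $\Phi=\int_{Z'}e^{-8TG}$ by at most $4/5$ in conditional expectation. Let $\pi$ be the current density, which is log-concave. In the first case of the step, $Z'$ loses a closed half-space containing $x$, and Gr\"unbaum's inequality gives the claim.

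In the second case, $Q(x)>2$. Put $v_i=\min\{8T\delta_i(x),1\}$ and $V=\sum_iv_i$. Since $p\le1/(8T)$, Lemma~\ref{le:surrogate}(b) gives $V\ge8T\,\Sigma_p(x)\ge2T$. Define
\[
X(z)=\sum_iv_i\mathbf 1\{P_i(z)\ge P_i(x)\}\in[0,V].
\]
Gr\"unbaum's inequality gives $\E_\pi X\ge V/e$. For fixed $z$, the expected factor multiplying the integrand is
\[
\prod_i\Big(1-\frac{1-e^{-8TP_i^+(z)}}{T}\Big)\le e^{-X(z)/(2T)}\le e^{-X(z)/V}\le1-\Big(1-\frac1e\Big)\frac{X(z)}V .
\]
Here we used $1-e^{-u}\ge\frac12\min\{u,1\}$ for $u\ge0$. Integrating against $\pi$ proves the claim. By Markov's inequality, the final value satisfies w.h.p.
\begin{equation}\label{eq:phi}
\Phi\le e^{O(\Lambda)}(4/5)^T\vol Z .
\end{equation}

W.h.p.\ no agent is selected more than $n_1=O(\Lambda)$ times, which gives the query count. Let $\hat\delta_i$ be the maximum of $0$ and all minorants $P_i$ obtained from agent $i$. Put $\hat F=L+\sum_i\hat\delta_i$. Then $G\le n_1\hat F$, and every point with $\hat F<1$ remains in $Z'$.

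Suppose that $\min_Z\hat F\le1/(200n_1)$. By Lipschitz continuity, $\hat F\le1/(100n_1)$ on a copy of $Z$ contracted by a factor $e^{-O(\Lambda)}$. Hence $\Phi\ge e^{-O(\kappa)-0.08T}\vol Z$. Since $\ln(5/4)>0.2$, this contradicts~\eqref{eq:phi} when $T$ is a large multiple of $\kappa$.

Thus $\min_Z\hat F>1/(200n_1)$. By the minimax theorem, each $\hat\delta_i$ can be replaced by a fixed convex combination of its affine pieces without decreasing this minimum. Undoing the normalization gives convex combinations of answers that raise $\underline F$ by at least $\tau/(200n_1)$.
\end{proof}

\subsection{Query complexity of the algorithm}\label{sec:count}

\begin{theorem}\longthmtitle{Square-root bound for sums of convex functions}\label{th:main}
Under the assumptions of Section~\ref{sec:sums}, with probability at least $1-\nu$ the algorithm returns a certificate for~\eqref{eq:sum} with gap at most $\eps$, using
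\[
O\big(N\sqrt m\,\Lambda^7+(m\Lambda)^{22}\big)
\]
queries, where $\Lambda=\ln(Nm/(\eps\nu))$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:search} and~\ref{prop:cert}, each epoch multiplies the gap by at most $1-\Omega(1/\Lambda)$ w.h.p. Hence $O(\Lambda^2)$ epochs suffice.

In one epoch, step~3 makes at most $R(\lbar+1)n_0=O(\sqrt m\,\Lambda^2\ln^3\kappa)$ passes. This number is both $O(\sqrt m\,\Lambda^5)$ and $O(\kappa^3)$. Each pass is at a point of $K_1$, where $\Sigma_b\le11$, so it makes at most $22/b$ agents exceptional. Therefore $|H|=O(\kappa^{13})$. Also, $\sum_j|S_j|=O(N\kappa^{-7}+\Lambda)$ w.h.p.

Step~1 needs $O(\kappa^2+R)$ estimates and thus $O(\kappa^5)$ draws. Steps~2--4 need $O(R\kappa^3\ln\kappa+Rn_02^{\lbar})=O(\kappa^5)$ draws. By Lemma~\ref{le:draw}, all draws and checks cost
\[
O\big(\kappa^7(N\kappa^{-7}+\kappa^{13})\big)=O(N+\kappa^{20})
\]
queries. Including the passes and certification, an epoch costs $O(N\sqrt m\,\Lambda^5+\kappa^{20})$. Summing over the epochs and taking a union bound completes the proof.
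\end{proof}

\section{Applications to distributed constrained convex optimization}

The weights in a certificate tell each agent how to combine its stored minimizers. This turns Theorem~\ref{th:main} into a primal guarantee.

\begin{corollary}\longthmtitle{Feasibility, multiplier bound and optimal decisions}\label{cor:coupled}
Consider~\eqref{eq:problem} with $m\ge2$ and an unknown margin $\gamma\ne0$. Let $\Lambda'=\ln\big(Nm/(\eps\nu\min\{1,|\gamma|\})\big)$. With probability at least $1-\nu$, using $(N\sqrt m+m^{22})(\Lambda')^{O(1)}$ price queries, the network obtains the following.
\begin{enumerate}
\item[(a)] If $\gamma<0$: a price $z\ge0$ such that $z^\top\sum_ig^i(w^i)>0$ for all decisions.
\item[(b)] If $\gamma>0$: a Slater vector with margin at least $\gamma/2$; a number $\rho\le4N/\gamma$ such that $\|z^*\|_1\le\rho$ for all optimal multipliers $z^*$; and a feasible decision whose cost is within $\eps$ of the optimal value $f^*$.
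\end{enumerate}
\end{corollary}
\begin{proof}
Parametrize the simplex in~\eqref{eq:margin} by its first $m-1$ coordinates. After division by $2\sqrt m$, the summands satisfy the assumptions of Section~\ref{sec:sums}. In the original scale, any certificate has $\underline F\le\gamma\le F(y)$. Let $\tilde w^i$ combine the minimizers of agent $i$ with the weights of $\ell_i$. By convexity, $\sum_ig_l^i(\tilde w^i)\le-\underline F$ for all $l$.

Compute certificates with gap $2^{-j}$ and failure probability $\nu2^{-j}$, for $j=2,3,\dots$. Stop when $F(y)<0$ or $\underline F\ge2^{-j}$, which happens at the latest when $2^{-j}<|\gamma|/2$. The first outcome gives~(a). In the second, $\tilde\gamma=\underline F\ge\gamma/2$. An optimal multiplier satisfies $f^*\le\sum_if^i(\tilde w^i)-\tilde\gamma\|z^*\|_1$, so we may take $\rho=2N/\tilde\gamma$.

Next, apply Theorem~\ref{th:main}, after rescaling, to
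\[
\psi_i(z)=-\min_{w\in\mathcal W_i}\big(f^i(w)+(\rho+1)z^\top g^i(w)\big),\qquad Z=\{z\ge0:\|z\|_1\le1\}.
\]
Take a certificate with gap $\eps'$, and let $\hat w$ be the corresponding combination of minimizers. Write $\hat f$ for its cost and $v=\max_l(\sum_ig_l^i(\hat w^i))^+$ for its violation. Convexity and weak duality give
\[
\hat f+(\rho+1)v\le-\underline F\le-F(y)+\eps'\le f^*+\eps'.
\]
Since also $\hat f+\rho v\ge f^*$, we get $v\le\eps'$. Choose $\eps'=\min\{\tilde\gamma,\eps/(1+\rho)\}$ and $a=\eps'/\tilde\gamma$. The decision $(1-a)\hat w+a\tilde w$ is feasible, and its cost is at most $f^*+\eps'+2Na\le f^*+\eps$.
\end{proof}

\begin{remark}\longthmtitle{Communication and computation}
{\rm A price query exchanges $O(m)$ real numbers. For $N\ge m^{22}$, an agent therefore exchanges $\tilde O(m^{3/2})$ numbers with the coordinator on average, against $\tilde O(m^2)$ for cutting planes. The local decisions are never transmitted. Any agent can act as coordinator if messages are relayed, for instance over jointly connected digraphs. The method needs agent identifiers and is much less decentralized than Laplacian averaging. We do not bound the cost of relaying, the precision of the messages, or the coordinator's arithmetic.\oprocend}
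\end{remark}

\section{Lower bounds}

We now show that the square root cannot be improved, and that it does not extend to problems with a shared primal vector. In both results the algorithm may be adaptive and randomized, with unlimited computation. The bounds concern its worst-case number of queries, and hold regardless of the communication network.

\subsection{Agreement on the multipliers only}

\begin{theorem}\longthmtitle{Necessity of the square root}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $N\ge\sqrt m$ and $m\ge C\ln(Nm)$, with $m\ge3$. An algorithm that finds the sign of $\gamma$ with probability at least $2/3$, on every instance of~\eqref{eq:problem} with $|\gamma|\ge1/(24m)$, needs at least $cN\sqrt{m/\ln(Nm)}$ price queries.
\end{theorem}
\begin{proof}
By duplicating a constraint if necessary, assume $m=2d+1$. Write $z=(z_0,z',z'')$ and $x=z'-z''\in\real^d$. Set $\alpha=\sqrt{C_1\ln(Nm)/d}$ for a large constant $C_1$, and $k=\lfloor1/(3\alpha)\rfloor$. The hypotheses give $1\le k\le\min\{d,N\}/2$ and $2k(k+1)\alpha^2\le1/2$.

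\emph{The instances.} Draw uniformly random orthonormal vectors $v_1,\dots,v_k\in\real^d$ and, independently, uniformly random distinct agents $i_0,\dots,i_k$. For $0\le s\le k$, let $h_s$ be the support function of
\[
U_s=\{u:\|u\|\le1,\ |\ip{u}{v_j}|\le\alpha\text{ for }1\le j\le s\}.
\]
Put $a_0=z_0$, $a_j=\ip{v_j}{x}$ for $1\le j\le k$, and $a_{k+1}=0$. Define the \emph{walls} and the \emph{links} by
\[
W_s(z)=(h_s(x)-k\alpha z_0)^+,\qquad \chi_j(z)=a_j-a_{j+1}-2k\alpha^2z_0\quad(0\le j\le k).
\]
In instance~I, agent $i_j$ holds $\max\{W_k,\chi_j\}$, and all other agents hold $W_k$. Instance~II differs only in that $i_k$ also holds $W_k$. In both, we add to each agent's function a share $1/N$ of the linear function $-z_0/4+\mathbf 1^\top(z'+z'')/(8m)$.

Each resulting function is the support function of a compact convex set $\mathcal W_i$ in the ball of radius $3$. We take $f^i=0$ and $g^i(w)=-w/3$. By~\eqref{eq:margin}, $3\gamma$ is the minimum of the sum of these functions on the simplex. Agents use the least-norm maximizer in $U_k$. They break ties in favor of the wall, and within the wall in favor of zero.

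In instance~I, $\sum_j\chi_j\ge z_0/2$. On the simplex the sum is thus at least $z_0/4+(1-z_0)/(8m)$, and $\gamma\ge1/(24m)$. In instance~II, take $z_0=1$ and let $z',z''$ be the positive and negative parts of $x=\sum_jv_j$. The wall vanishes there, the links with $j<k$ are negative, and $\|x\|_1\le d$. The sum is at most $-1/8$ and $\|z\|_1\le m$, so $\gamma\le-1/(24m)$.

\emph{A common simulation.} Keep a counter $s$, initially $0$. On a query $(i,z)$, first increase $s$ by one if $i=i_s$, and stop the simulation if $s=k$. Then answer using $\max\{W_s,\chi_j\}$ if $i=i_j$ for some $j<s$, and using $W_s$ otherwise, with the linear share added.

Let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_s$. Call the query \emph{typical} if $|\ip{v_j}{x_\perp}|\le\alpha\|x_\perp\|$ for all $j>s$. Condition on the simulated history and on $v_1,\dots,v_s$. Each such $v_j$ is then uniform on the unit sphere of a space of dimension at least $d/2$. The query is thus atypical with probability at most $2ke^{-d\alpha^2/4}$. For large $C_1$, the first $Nm$ queries are all typical with probability at least $0.9$.

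We claim that the simulated answer to a typical query is correct in both instances. Consider the least-norm maximizer of $\ip{u}{x}$ over $U_s$. Its component orthogonal to $v_1,\dots,v_s$ is a multiple of $x_\perp$ of norm at most $1$. It therefore belongs to $U_k$, so $W_s$ and $W_k$ give the same answer. Moreover, $h_s(x)\ge\|x_\perp\|$, so for $j>s$,
\[
\chi_j(z)\le2\alpha\|x_\perp\|-2k\alpha^2z_0\le2\alpha\,(h_s(x)-k\alpha z_0)\le W_k(z).
\]
These links are never reported, which proves the claim.

\emph{Speed of the counter.} When the counter takes the value $s$, the agent $i_s$ is uniform among at least $N/2$ agents, conditionally on the past. The answers do not depend on its identity until it is next queried. This stage therefore lasts at most $N/40$ queries with probability at most $1/20$. Completing $k$ stages within $Nk/80$ queries requires at least $k/2$ such short stages. By Markov's inequality, this has probability at most $0.1$.

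An algorithm with at most $Nk/80$ queries thus has the same transcript on the two instances with probability at least $0.8$. Its average success probability is at most $0.6$.
\end{proof}

The same lower bound holds for~\eqref{eq:sum} when $\eps$ is a small multiple of $m^{-3/2}$, even if only an $\eps$-minimizer is requested. Indeed, one further pass at that point determines the sign of $\gamma$.

\subsection{Agreement on both primal and dual variables}
Now let $f^i$ and $g^i$ also depend, jointly convexly, on a global decision vector $D$ in the unit ball of $\real^d$, as in~\cite{MC}. The maximum defining $\gamma$ then runs over $D$ as well. A query specifies $(\theta,z,D)$. It returns the previous data and a subgradient with respect to $D$ of the minimized local Lagrangian. When subgradients are bounded by a constant, cutting planes with accuracy certificates~\cite{NOR} find the sign of a nonzero $\gamma$ with $\tilde O(N(m+d))$ queries. We show that this cannot be improved in general.

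\begin{theorem}\longthmtitle{No saving with a global decision vector}\label{th:twosided}
There is an absolute $c>0$ such that the following holds for all $N\ge1$ and all sufficiently large $n$, with $d=2n$ and $m=4n+1$. Consider instances with no local variables, $f^i=0$, affine $g^i$ with values and Jacobians of norm at most $1$, and $|\gamma|\ge c/(Nm^6)$. An algorithm that finds the sign of $\gamma$ on every such instance with probability at least $2/3$ needs at least $cNm$ queries.
\end{theorem}
\begin{proof}
\emph{One matrix.} Let $G$ be an $n\times n$ matrix of independent standard complex Gaussians, and let $B=G^*G$. By~\cite{Ed}, $\Prob(\lambda_{\min}(B)>u)=e^{-nu}$. Put $\beta=1/(20000n^2)$. Let $\Prob_0$ be the law of $B$, and let $\Prob_1$ be that law conditioned on $\lambda_{\min}(B)\le\beta$. We claim that, for $q<n$ adaptive products with $B$, the two transcript laws are within total variation distance $q/n$.

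Following the idea of~\cite{BHSW}, assume without loss of generality that the query vectors are orthonormal. Let $V$ be their span, and reveal $G$ on $V$ and $G^*$ on $GV$ as $V$ grows. This determines all the products. By unitary invariance and induction on the queries, the block of $G$ from $V^\perp$ to $(GV)^\perp$ is conditionally a standard Gaussian matrix of size $n-q$. In the corresponding bases $G$ is block triangular, so its least singular value is at most that of this block. Under $\Prob_0$, the conditional probability of $\lambda_{\min}(B)\le\beta$ is therefore at least
\[
1-e^{-(n-q)\beta}\ge(1-q/n)(1-e^{-n\beta}).
\]
By Bayes' rule the likelihood ratio of the transcripts is at least $1-q/n$, which proves the claim.

Regard $B$ as a real symmetric $d\times d$ matrix. Put $a=1/(20\sqrt n)$ and consider the $m$ constraints
\begin{equation}\label{eq:constraints}
BD-2\beta\mathbf 1\le0,\qquad -BD-2\beta\mathbf 1\le0,\qquad a-D_1\le0 .
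\end{equation}
Under $\Prob_1$, the least eigenvector is uniform on the complex sphere up to phase. Its first coordinate has modulus at least $2a$ with probability at least $1-4a^2n=0.99$. A suitable phase then gives margin at least $\beta$.

Under $\Prob_0$, we have $\lambda_{\min}(B)\ge1/(100n)$ with probability at least $0.99$. Every $D$ then satisfies either $D_1\le a/2$ or $\|BD\|_\infty\ge a/(200n\sqrt{2n})\ge3\beta$. Hence the margin is at most $-\beta$.

\emph{Distribution among the agents.} Let $X_1,\dots,X_N$ be independent real standard Gaussian $d\times d$ matrices with average $\bar X$. Set $A_i=X_i-\bar X+\rho B/N$, where $\rho$ is a small multiple of $n^{-3}$. Give agent $i$ the function
\[
g^i(D)=\frac1{C_2Nn}\Big(A_iD-\frac{2\rho\beta}N\mathbf 1,\ -A_iD-\frac{2\rho\beta}N\mathbf 1,\ \frac\rho N(a-D_1)\Big).
\]
The sum is a positive multiple of the constraint function in~\eqref{eq:constraints}. Under either law, the Frobenius norm satisfies $\E\|B\|_F=O(n^3)$. For a large constant $C_2$, the instance is thus admissible, with the sign found above, with probability at least $0.98$.

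Fix an agent $i$. Given $B$, the matrices $(A_j)_{j\ne i}$ are jointly Gaussian with common mean $\rho B/N$. Entry by entry, their covariance is $I_{N-1}-\mathbf 1\mathbf 1^\top/N$, which has eigenvalue $1/N$ along $\mathbf 1$. By Pinsker's inequality, their law is within total variation distance $\rho\|B\|_F/2$ of the centered law, which does not depend on $B$. Up to total variation error $0.01$, we can therefore sample these matrices without knowing $B$ and define $A_i=\rho B-\sum_{j\ne i}A_j$. A query to agent $i$ then takes two products with $B$, and other queries take none.

Suppose an algorithm uses at most $cNm$ queries, with $c$ small. Under $\Prob_0$, some fixed agent $i$ receives at most $cm$ queries in expectation, and so more than $n/200$ with probability at most $0.01$. Simulate the algorithm as above. Accept if it reports infeasibility without exceeding $n/200$ queries to $i$, and reject otherwise. This test uses at most $n/100$ products. It accepts with probability at least $2/3-0.04$ under $\Prob_0$ and at most $1/3+0.03$ under $\Prob_1$, contradicting the claim.
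\end{proof}

\section{Conclusions and ideas for future work}

In polynomially large networks with $N\ge m^{22}$, coordinating $m$ coupled constraints to high accuracy takes $\sqrt m$ price queries per agent, up to logarithmic factors. For a nonzero Slater margin, this count includes deciding feasibility and bounding the multipliers. A shared primal vector of comparable dimension raises it to $m$. The complexity for moderate $N$ remains open, since our additive term is almost certainly far from optimal. Other questions are whether randomization is necessary, and whether the square-root bound can be attained without a coordinator, by a dynamics based on Laplacian averaging.

\appendix

We prove the two lemmas of Section~\ref{sec:surrogate}.

\begin{proof}[Proof of Lemma~\ref{le:surrogate}]
The functions $Q_j$, $\Sigma_p$ and $(\theta,z)\mapsto\sum_i\min\{\theta\delta_i(z),b\}$ have values and Lipschitz constants at most $e^{O(\Lambda)}$. Both $Z$ and $[0,1]\times Z$ have nets of mesh $e^{-O(\Lambda)}$ and size $e^{O(\kappa)}$.

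We start with~(b). For fixed $z$,
\[
\Prob(Q_j(z)\ge1)\le\E\min\{Q_j(z),1\}\le\sum_ip\min\{\delta_i(z)/p,1\}=\Sigma_p(z).
\]
If $\Sigma_p(z)\le1/2$, then $\min_jQ_j(z)<1$ with probability at least $1-2^{-J}$. When $J$ is a large multiple of $\kappa$, this holds w.h.p.\ at all such points of a sufficiently fine net. By Lipschitz continuity, $\Sigma_p(z)<1/4$ then implies $Q(z)\le\min_jQ_j(z)<2$ for every $z\in Z$.

For~(a), fix $j$ and $(\theta,z)\in[0,1]\times Z$, and put $u_i=\min\{\theta\delta_i(z),b\}$. Independence gives
\[
\E\exp\Big(-\sum_{i\in S_j}u_i/b\Big)\le\exp\Big(-\frac p{2b}\sum_iu_i\Big).
\]
Thus $\sum_iu_i\le2\theta Q_j(z)+2ab/p$ with probability at least $1-e^{-a}$. Take $a$ to be a large multiple of $\kappa$, and $b=p/(4Ja)=\Theta(\kappa^{-10})$. A union bound over a fine net shows that, w.h.p., for all $j$, $\theta$ and $z$,
\[
\sum_i\min\{\theta\delta_i(z),b\}\le2\theta Q_j(z)+1/J .
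\]
Let $z=\sum_j\theta_jz_j$ attain the minimum defining $Q(z)$. Convexity of $\delta_i$ and subadditivity of the truncation give $\min\{\delta_i(z),b\}\le\sum_j\min\{\theta_j\delta_i(z_j),b\}$. Summing over $i$ proves~(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:draw}]
Introduce the variables $u_j=\theta_jz_j$. They range, with $\theta$, over the compact convex set $\{\theta\ge0,\ \sum_j\theta_j=1,\ u_j\in\theta_jZ\}$ of dimension $O(Jm)$. On this set consider the convex function
\[
L\Big(\sum_ju_j\Big)+\sum_j\theta_jQ_j(u_j/\theta_j)+\sum_{i\in H}\delta_i\Big(\sum_ju_j\Big),
\]
where terms with $\theta_j=0$ are zero. It is bounded by $e^{O(\Lambda)}$ and has the same minimum as $M_H$. Its sublevel set at level $5$ is mapped onto $K_H$ by $z=\sum_ju_j$. At a relative interior point, its value and a subgradient cost $|H|+\sum_j|S_j|$ queries. By Section~\ref{sec:prelim}, $O(Jm\Lambda)=O(\kappa^2)$ evaluations perform a check. For any prescribed absolute $C'$ and $\rho=e^{-C'\Lambda}$, the same order of evaluations finds $\tilde\xi\in K_H$ with
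\[
\ip{\zeta}{A\tilde\xi}\ge h(\zeta)-3\wbar\rho^2\|\zeta\| .
\]

For a coordinate vector $e$, we have $\ip{\zeta\pm\rho e}{A\tilde\xi}\le h(\zeta\pm\rho e)$, and likewise for $\xi$. Hence
\[
|\ip{e}{A(\tilde\xi-\xi)}|\le\frac{h(\zeta+\rho e)+h(\zeta-\rho e)-2h(\zeta)+6\wbar\rho^2\|\zeta\|}{\rho}.
\]
By Gaussian integration by parts and~\eqref{eq:diam}, the function $u\mapsto\E h(\zeta+ue)$ has second derivative at most $3\wbar$. Therefore $\E\|A(\tilde\xi-\xi)\|=O(m^{3/2}\wbar\rho)$. Markov's inequality gives the accuracy of a draw when $C'$ is large.

To estimate $\Gamma$, fix any $z^\circ\in K_H$ and average the matrices $A(\xi-z^\circ)\zeta^\top$, whose mean is $\Gamma$. For each unit vector, the associated quadratic form is sub-Gaussian with parameter $O(\wbar)$. A union bound over a $1/4$-net of the sphere shows that $O(\wbar^2(m+\Lambda))=O(\kappa^3)$ samples give uniform error at most $1/2$ w.h.p. In the same way, $O(\wbar^2(m+\Lambda)/\sigma^2)=O(\kappa^3\ln\kappa)$ samples estimate $As$ to within $\sigma/2$. Replacing the exact maximizers by draws adds at most $1/2$ and $\sigma/2$ to these errors, respectively, w.h.p.
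\end{proof}

\end{document}
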